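\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{rem}{Remark}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Counting the Missing Links of\\ Egocentrically Sampled Low-rank Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An egocentric survey records the links of $n$ out of $N$ nodes and misses every link among the others. Chan and Li showed that a well-conditioned low-rank model recovers the missing part even when the surveyed nodes are not a random sample, provided that $n/N$ is not too small and the link probabilities, of order $p$, satisfy $np\gtrsim\log n$. We determine how far this can be pushed for the simplest summary of the missing part, its link density. Fix the rank $K$ and a sufficiently large conditioning constant, and let $n\le N/2$. The minimax mean squared error, in units of $p^2$, is of order $\min\{1,1/(n^2p)\}$ when $nNp^2$ exceeds a large constant. It is of order $\min\{1,1/(n(np)^{2K-1})\}$ when $nNp^2$ is below a small constant. Thus, at constant average degree, the threshold for counting the missing links is $N^{1-1/(2K)}$ interviews. For $K\ge2$ there are also regimes where a constant factor more interviews takes the error from constant to polynomially small. The lower bound comes from two rank-$K$ models that agree on every observable tree with fewer than $2K-1$ links between surveyed nodes. Both rates are attained in polynomial time when the parameters of the model class are known.
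\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Social networks are often measured by interviewing some of their members. In an \emph{egocentric sample}, each of $n$ respondents, the \emph{egos}, reports all of his or her links in a population of size $N$. The links among the remaining people, the \emph{alters}, are never seen. Any statement about them must come from the sampling design or from a model.

\citet{chan2023} take the second route. Following the algorithmic work of \citet{wu2018}, they prove an error bound for a spectral imputation of the missing block, which they call low-rank estimation (LE). They assume that the probability matrix and its ego block have the same rank $K$ and are both well conditioned. A notable feature of their theory is that the egos need not be a random sample. It does require $np\gtrsim\log n$, where $p$ is the scale of the link probabilities. In words, a typical person must be named by many respondents, which rules out small surveys of sparse populations.

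This paper asks what the same model assumptions can deliver with less data. We study the first question one would ask about the missing block: how many links does it contain? With uniformly sampled egos, this is a classical and easy problem \citep{frank1977}. The mean degree of the egos answers it once $n\to\infty$ and $nNp\to\infty$, whatever the rank. When the low-rank model has to stand in for random sampling, the answer is very different.

The closest results concern a missing block in a noisy low-rank matrix. They include recovery guarantees \citep{cai2016,bai2021}, optimal entrywise inference \citep{yan2024}, and methods for bilinear and linear functionals \citep{xia2024,bordino2026}. For egocentric samples, \citet{sun2026} give a nonparametric imputation and study estimators computed from it. To our knowledge, none of these results covers non-random egos with $np\to0$, where almost every alter has no observed link. A separate literature identifies $p\sim(nN)^{-1/2}$ as the threshold for learning the short side of an $n\times N$ matrix \citep{florescu2016,cai2021}. That threshold appears here too, but the missing links can sometimes be counted well below it.

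We find the minimax rate for the density of the missing block, for fixed $K$, a fixed and sufficiently large conditioning constant, and $n\le N/2$. In units of $p^2$, and capped at one, the mean squared error is of order
\[
\frac{1}{n^2p}\quad\text{if } nNp^2\ge C_0,
\qquad\qquad
\frac{1}{n(np)^{2K-1}}\quad\text{if } nNp^2\le 2^{-10},
\]
where $C_0$ is a constant. The main contribution is the second lower bound, in which the rank enters the \emph{exponent}. The quantity $n(np)^{2K-1}$ is the order of the expected number of paths through $2K$ egos, so the thresholds of \citet{erdos1960} for the appearance of trees become statistical thresholds, one for each rank. The two rates do not meet: at $nNp^2\sim1$, before capping, they differ by a factor of order $(N/n)^{K-1}$. We also show that, already at rank one and within the regime of \citet{chan2023}, averaging the LE imputation misses the optimal rate by a factor of order at least $1/p$ as $p\to0$.

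Several of our tools have precedents. Fitting network models by subgraph counts goes back at least to \citet{bickel2011}. That $2K-1$ moments determine a $K$-atomic distribution is classical, and \citet{wu2020} use it for optimal upper and lower bounds in mixture models. Matching subgraph counts gives lower bounds for randomly sampled graphs in \citet{klusowski2018}, and \citet{dharmawan2026} match motif densities through moments. That small trees cannot see a structure which preserves expected degrees is familiar from \citet{mossel2015}; see also \citet{dan2026}. The new ingredients are a construction that keeps the many ego--alter links from revealing the target, a pairing of nodes that makes the likelihood factor over components, and an identity showing that paths of length at most $2K-1$ determine the target stably.

\section{METHODOLOGY}

\subsection{Setup}

\paragraph{Notations.} For a matrix $\M M$, we write $\M M^+$, $\norm{\M M}$, $\norm{\M M}_F$ and $\sigma_k(\M M)$ for its Moore--Penrose inverse, spectral norm, Frobenius norm and $k$th largest singular value. The all-ones vector is $\one$. We write $a\lesssim b$ if $a\le Cb$, and $a\sim b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, constants depend only on the rank $K$ and on the conditioning constant $\psi$ of Assumption~\ref{ass:cond}.

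Let $\M P\in[0,p]^{N\times N}$ be symmetric, with $0<p\le1$. The adjacency matrix $\M A$ is symmetric with zero diagonal, and the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}$. The first $n$ nodes are the egos and the other $m=N-n$ are the alters. We assume $m\ge n$ throughout. Partition
\[
\M A=\begin{pmatrix}\M A_{11}&\M A_{12}\\ \M A_{21}&\M A_{22}\end{pmatrix},\qquad
\M P=\begin{pmatrix}\M P_{11}&\M P_{12}\\ \M P_{21}&\M P_{22}\end{pmatrix}
\]
accordingly. We observe $\M A_{11}$ and $\M A_{12}$, and the target is
\[
\tau=\one^T\M P_{22}\one/m^2 .
\]
The number of missing links equals $m^2\tau/2$ up to a root mean squared error of at most $m\sqrt p$. The target is identified by the following known fact.

\begin{lemma}[\citealp{owen2009}]\label{lem:owen}
If $\rank(\M P_{11})=\rank(\M P)$, then the columns of $\M P_{12}$ lie in the column space of $\M P_{11}$, and $\M P_{22}=\M P_{21}\M P_{11}^+\M P_{12}$.
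\end{lemma}

\subsection{Path Moment (PM) Algorithm}\label{sec:pm}

Suppose both ranks equal $K$. Write $\M P_{11}=np\,\M U\M\Lambda\M U^T$, where $\M U$ has $K$ orthonormal columns and $\M\Lambda=\diag(\lambda_1,\dots,\lambda_K)$. Set
\begin{equation}\label{eq:uv}
u=\frac{\M U^T\one}{\sqrt n},\qquad y=\frac{\M P_{12}\one}{mp\sqrt n},\qquad v=\M\Lambda^{-1}\M U^Ty .
\end{equation}
For $\theta=(\lambda,u,v)\in\mathbb R^{3K}$, $\ell\ge1$ and $h\in\{0,1,2\}$, define
\[
\mu_{\ell,h}(\theta)=\sum_{k=1}^K\lambda_k^\ell\,u_k^{2-h}v_k^h .
\]
Lemma~\ref{lem:owen} gives $y=\M U\M\Lambda v$ and $\tau/p=v^T\M\Lambda v=\mu_{1,2}(\theta)$.

Every other $\mu_{\ell,h}$ is the density of an observable walk. Let $\mathcal W_{\ell,h}$ be the set of sequences $(i_0,\dots,i_\ell)$ in which $i_\ell$ is an alter if $h\ge1$, $i_0$ is an alter if $h=2$, and all other terms are egos. It has $n^{\ell+1-h}m^h$ elements. Matrix multiplication shows that
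\begin{equation}\label{eq:walk}
\mu_{\ell,h}(\theta)=\frac{1}{p^\ell|\mathcal W_{\ell,h}|}\sum_{(i_0,\dots,i_\ell)\in\mathcal W_{\ell,h}}P_{i_0i_1}\cdots P_{i_{\ell-1}i_\ell}.
\end{equation}
Define
\begin{align*}
\mathcal I&=\{(\ell,h):1\le\ell\le2K-1,\ 0\le h\le2\}\setminus\{(1,2)\},\\
\Theta&=\{\theta:\ u_1\ge1/\psi,\ \text{and}\ 1/\psi\le|\lambda_k|\le1,\ |u_k|\le1,\ |v_k|\le\psi\ \text{for all }k\}.
\end{align*}
The algorithm rests on the next lemma, which needs no separation between the eigenvalues.

\begin{lemma}\label{lem:stable}
For all $\theta,\theta'\in\Theta$,
\[
|\mu_{1,2}(\theta)-\mu_{1,2}(\theta')|\le(1+\psi)^{2K-2}(1+\psi^2)^2\max_{(\ell,h)\in\mathcal I}|\mu_{\ell,h}(\theta)-\mu_{\ell,h}(\theta')| .
\]
\end{lemma}

\begin{algo}[PM estimation]\label{algo:pm}
The inputs are $\M A_{11}$, $\M A_{12}$, $K$, $\psi$ and $p$.
\begin{enumerate}
\item For $(\ell,h)\in\mathcal I$, compute $\hat\mu_{\ell,h}$ from the right side of \eqref{eq:walk}, replacing $\M P$ by $\M A$ and summing only over sequences of distinct nodes.
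\item Let $\hat\theta$ minimize $\max_{\mathcal I}|\mu_{\ell,h}(\theta)-\hat\mu_{\ell,h}|$ over a $(1/n)$-net of $\Theta$ with $O(n^{3K})$ points.
\item Return $\hat\tau_{\rm PM}=p\,\mu_{1,2}(\hat\theta)$, truncated to $[0,p]$.
\end{enumerate}
\end{algo}

For $K=1$ we have $\mu_{1,2}=\mu_{1,1}^2/\mu_{1,0}$, a ratio of the capture--recapture type used by \citet{frank1994}.

\subsection{Shared Alter (SA) Algorithm and Its Connection to \citet{chan2023}}

For any $\M Z\in\mathbb R^{n\times K}$ such that $\M U^T\M Z$ is invertible, Lemma~\ref{lem:owen} gives
\begin{equation}\label{eq:iv}
\M P_{22}=\M P_{21}\M Z(\M Z^T\M P_{11}\M Z)^{-1}\M Z^T\M P_{12}.
\end{equation}
LE is the sample version of \eqref{eq:iv}, with $\M Z$ formed from the leading eigenvectors of $\M A_{11}$. However, $\M Z$ does not have to be close to $\M U$. Like an instrumental variable, it only has to be correlated with $\M U$ and independent of the noise in the other factors. We obtain such a matrix from the alters who are named by exactly two egos.

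As in \citet{guedon2016}, sparsity is handled with the norm $\norm{\M M}_{\rm G}=\max\sum_{i,j}M_{ij}\langle s_i,t_j\rangle$, where the maximum is over unit vectors $s_i,t_j\in\mathbb R^{2n}$.

\begin{algo}[SA estimation]\label{algo:sa}
The inputs are $\M A_{11}$, $\M A_{12}$, $K$ and $p$.
\begin{enumerate}
\item Draw independent fair coins $\epsilon_j\in\{0,1\}$ for the alters. Set $H_{ii}=0$ and, for egos $i\ne i'$,
\[
H_{ii'}=\frac{2}{mp^2}\,\#\{j:\epsilon_j=1\text{ and the egos linked to $j$ are exactly $i$ and $i'$}\}.
\]
\item Let $\hat{\M G}$ minimize $\norm{\M H-\hat{\M G}}_{\rm G}$, to additive accuracy $n$, over symmetric matrices in $[0,1]^{n\times n}$. Let $\M Z$ contain orthonormal eigenvectors for its $K$ largest eigenvalues.
\item Compute $\hat{\M S}=\M Z^T\M A_{11}\M Z/(np)$ and $\hat g=2\M Z^T\M A_{12}(\one-\epsilon)/(mp\sqrt n)$.
\item Return $\hat\tau_{\rm SA}=p\,\hat g^T\hat{\M S}^+\hat g$, truncated to $[0,p]$.
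\end{enumerate}
\end{algo}

\subsection{Other Considerations}

\textbf{Computation.} For fixed $K$ and $\psi$, both algorithms run in polynomial time. The minimization in Step 2 of Algorithm~\ref{algo:sa} is a semidefinite program. Their role here is to show that the lower bounds are sharp, and we have not optimized their constants or running times.

\textbf{Inputs.} We treat $K$, $\psi$ and $p$ as known. An upper bound on $p$ that is correct to a constant factor is enough, because that factor can be absorbed into $\psi$.

\section{THEORETICAL LIMITS FOR THE MISSING LINK DENSITY}\label{sec:theory}

We work under the two model assumptions of \citet{chan2023}, with their constant made explicit.

\begin{ass}[Rank]\label{ass:rank}
$\rank(\M P_{11})=\rank(\M P)=K$.
\end{ass}
\begin{ass}[Conditioning]\label{ass:cond}
$\sigma_K(\M P_{11})\ge np/\psi$ and $\sigma_K(\M P)\ge Np/\psi$.
\end{ass}

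Let $\mathcal P$ be the set of symmetric matrices in $[0,p]^{N\times N}$ that satisfy both. Define
\[
R(\hat\tau)=\sup_{\M P\in\mathcal P}\frac{\E(\hat\tau-\tau)^2}{p^2},\qquad R^*=\inf_{\hat\tau}R(\hat\tau),
\]
where the infimum is over all possibly randomized functions of $(\M A_{11},\M A_{12})$. The zero estimator shows that $R^*\le1$.

\begin{rem}
On $\mathcal P$, the largest entry of $\M P$ lies in $[p/\psi,p]$, and the upper bounds on singular values assumed by \citet{chan2023} hold automatically. Moreover, $K(Np/\psi)^2\le\norm{\M P}_F^2\le N^2p^2$, so $K\le\psi^2$. Once $\psi$ is a constant, nothing is lost by fixing $K$.
\end{rem}

\begin{rem}
The egos may differ systematically from the alters in their rows of $\M P$. Their selection does not depend on the realized links.
\end{rem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $K\ge1$ and $\psi\ge2^{10}K$. There are constants $c>0$ and $n_0$, depending only on $K$, such that the following hold for $n\ge n_0$, $N\ge2n$ and $0<p\le1$.
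\begin{enumerate}
\item[(a)] $R^*\ge c\min\{1,1/(n^2p)\}$.
\item[(b)] If $nNp^2\le2^{-10}$, then
\[
R^*\ge c\min\Big\{1,\frac{1}{n(np)^{2K-1}}\Big\}.
\]
\end{enumerate}
Both bounds remain true when $\mathcal P$ is restricted to positive semidefinite matrices, that is, to random dot product graphs.
\end{theorem}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $K\ge1$ and $\psi\ge1$, and put $\eta=(2\psi)^{-16}/10$ and $C_0=80/\eta^2$. The following hold for $n\ge1/\eta$, $N\ge2n$ and $0<p\le1$.
\begin{enumerate}
\item[(a)] $\displaystyle R(\hat\tau_{\rm PM})\lesssim\frac1{n^2p}+\frac1{n(np)^{2K-1}}$.
\item[(b)] If $nNp^2\ge C_0$ and $np\le\eta$, then $\displaystyle R(\hat\tau_{\rm SA})\lesssim\frac1{n^2p}$.
\end{enumerate}
\end{theorem}

When $np>\eta$, the bound in Theorem~\ref{thm:upper}(a) is already of order $1/(n^2p)$. When $nNp^2\le2^{-10}$, we have $np<1$ and its second term dominates. Hence, for $\psi\ge2^{10}K$, $N\ge2n$ and large $n$,
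\begin{equation}\label{eq:rate}
R^*\sim
\begin{cases}
\min\{1,\ 1/(n^2p)\}, & nNp^2\ge C_0,\\[2pt]
\min\{1,\ 1/(n(np)^{2K-1})\}, & nNp^2\le2^{-10}.
\end{cases}
\end{equation}
Three cases show what this means.
\begin{enumerate}
\item \emph{A fixed sampling fraction.} If $n\sim N$, uniformly consistent estimation is possible exactly when $np\gg n^{-1/(2K-1)}$. For this target, the condition $np\gtrsim\log n$ can therefore be relaxed by a power of $n$ at every rank, but no single power works for all ranks.
\item \emph{Constant degree.} If $Np\sim1$, it is possible exactly when $n\gg N^{1-1/(2K)}$. The threshold is $N^{1/2}$ at rank one, $N^{3/4}$ at rank two and $N^{9/10}$ at rank five.
\item \emph{A jump.} Let $K\ge2$, $Np=N^{1/4}$ and $n=\lfloor\kappa\sqrt N\rfloor$ with $\kappa>0$ fixed. Then $R^*\sim1$ if $\kappa\le2^{-10}$, whereas $R^*\sim N^{-1/4}$ if $\kappa>C_0$.
\end{enumerate}
In the first two cases, $nNp^2\sim1$ implies $np\sim1$, so parts (a) of the two theorems also match in the window that \eqref{eq:rate} leaves out. In general, that window does not affect the order of the required sample size.

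\begin{coro}\label{coro:size}
Fix $K$ and $\psi\ge2^{10}K$. Let $d=Np$ and
\[
n^*=\min\Big\{\Big(\frac Nd\Big)^{1-\frac1{2K}},\ \frac N{d^2}+\sqrt{\frac Nd}\Big\}.
\]
Suppose $n\to\infty$ with $N\ge2n$. If $n/n^*\to\infty$, then $R^*\to0$. If $n/n^*\to0$, then $\liminf R^*>0$.
\end{coro}

\section{TWO EXAMPLES}

\subsection{A Hard Model of Rank Two}

Give each ego a sign $x_i$ and each alter a sign $z_j$, with the two signs equally frequent in each group. For $\gamma\in[1/8,1/4]$, egos $i,i'$ and an alter $j$, set
\[
P_{ii'}=\frac p2\Big(1+\frac{x_i+x_{i'}}{10}+\gamma x_ix_{i'}\Big),\qquad P_{ij}=\frac p2\Big(1+\frac{x_iz_j}{8}\Big).
\]
The rank-two completion has $\tau=(p/2)/(1-1/(100\gamma))$, so estimating $\tau$ amounts to estimating the homophily $\gamma$.

The intuition for \eqref{eq:rate} is as follows. An ego--ego link says something about $\gamma$ only if there is evidence about the signs at both of its ends. Links to alters can pass such evidence along, but within a tree they cannot create it, because both signs have the same expected number of them. Each end must therefore be connected to a further ego--ego link. This makes $3=2K-1$ such links in one component. Once $nNp^2$ is large, shared alters connect most of the egos and reveal their signs up to a global flip and a small fraction of errors. Most ego--ego links are then informative.

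\subsection{The Average of the LE Imputation}

Let $\tilde{\M P}_{11}$ be a best rank-$K$ approximation of $\M A_{11}$. Without its optional truncation step, LE gives $\hat\tau_{\rm LE}=\one^T\M A_{21}\tilde{\M P}_{11}^+\M A_{12}\one/m^2$.

\begin{prop}\label{prop:le}
Let $K=1$, $\M P=p\one\one^T$ and $N\ge2n$. If $p\to0$ and $np\to\infty$, then $\hat\tau_{\rm LE}\le\tau\,(1-1/(3np))$ with probability tending to one.
\end{prop}

Thus $R(\hat\tau_{\rm LE})\gtrsim1/(np)^2$ in this setting, while $R^*\lesssim1/(n^2p)$. The loss comes from using $\M A_{11}$ twice in \eqref{eq:iv}, once to choose $\M Z$ and once in the middle factor.

\section{DISCUSSION}

A well-conditioned low-rank model can replace random sampling of the egos, and \eqref{eq:rate} gives the cost of doing so for the number of missing links. If a typical ego shares alters with enough other egos, the effective sample size is the number of ego--ego links. If shared alters are rare, it is the number of paths through $2K$ egos, which may be smaller by a large power of $n$.

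Some questions remain. For $K\ge2$ and $N\gg n$, we locate the jump only up to a constant factor in $nNp^2$. We do not treat $n>N/2$, small values of $\psi$ in the lower bound, or adaptation to an unknown rank. Finally, our hard models use the freedom in Assumptions~\ref{ass:rank} and~\ref{ass:cond} to give egos and alters different sets of latent positions. The rate may be better in smaller classes, such as block models with exactly $K$ communities.

\appendix
\section{Proofs}

We use the following additional notation.
\begin{itemize}
\item $\alpha=np$ and $\beta=nNp^2$, so that $\alpha\le\sqrt\beta$.
\item $\TV$ is the total variation distance and $\KL$ the Kullback--Leibler divergence. We use Pinsker's inequality $\TV\le\sqrt{\KL/2}$ and the bound of $\KL$ by the $\chi^2$ divergence.
\item $\norm{\M M}_\square=\max_{s,t\in\{\pm1\}^n}s^T\M Mt$, which also equals $\max_{s,t\in[-1,1]^n}|s^T\M Mt|$.
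\item $C_K$ is a constant that depends only on $K$ and may change from line to line.
\end{itemize}

\begin{lemma}[Grothendieck's inequality; see \citealp{alon2006}]\label{lem:groth}
For every real $n\times n$ matrix, $\norm{\M M}_\square\le\norm{\M M}_{\rm G}\le2\norm{\M M}_\square$.
\end{lemma}

\begin{lemma}[Le Cam]\label{lem:lecam}
Consider two priors on $\mathcal P$ under which $\tau$ takes the constant values $\tau_0$ and $\tau_1$. If $Q_0$ and $Q_1$ are the resulting laws of the data, then $R^*\ge(\tau_1-\tau_0)^2(1-\TV(Q_0,Q_1))/(4p^2)$.
\end{lemma}

The second lemma follows by integrating $(\hat\tau-\tau_0)^2+(\hat\tau-\tau_1)^2\ge(\tau_1-\tau_0)^2/2$ against $\min(dQ_0,dQ_1)$.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Split the nodes into $K$ groups, each with at least $n/(2K)$ egos and $N/(2K)$ nodes. Let $\M P^0$ equal $p/2$ within groups and zero between groups. Then $\tau(\M P^0)\ge p/(2K)$. Put $\delta^2=\min\{1,1/(n^2p)\}$ and
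\[
\M P^1=\M D\M P^0\M D,\qquad \M D=\diag\big((1+\delta)^{-1/2}\M I_n,\ (1+\delta)^{1/2}\M I_m\big).
\]
Both matrices are positive semidefinite and belong to $\mathcal P$ when $\psi\ge8K$. Their ego--alter blocks agree, their ego blocks differ by the factor $1+\delta$, and $\tau(\M P^1)=(1+\delta)\tau(\M P^0)$. The laws of the data satisfy
\[
\KL(Q_1\Vert Q_0)\le\binom n2\frac{(p\delta/2)^2}{(p/2)(1-p/2)}\le\frac{n^2p\delta^2}{2}\le\frac12 .
\]
So $\TV(Q_0,Q_1)\le1/2$, and Lemma~\ref{lem:lecam} gives $R^*\ge\delta^2/(32K^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

For $K=1$ the claim is part (a). Let $K\ge2$, $r=K-1$, $L=2K-1$ and $q=p/2$. By assumption, $\sqrt\beta\le1/32$.

\paragraph{Step 1: a family of priors.}
Take $f\in\mathbb R^r$ with $\norm f\le1/8$ and $\M B=\diag(\gamma_1,\dots,\gamma_r)$ with $\gamma_k\in[1/8,1/4]$. Let
\begin{equation}\label{eq:gamma}
\M\Gamma=\begin{pmatrix}1&f^T\\ f&\M B\end{pmatrix}
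=\begin{pmatrix}1&0\\ f&\M I\end{pmatrix}\begin{pmatrix}1&0\\0&\M B-ff^T\end{pmatrix}\begin{pmatrix}1&f^T\\0&\M I\end{pmatrix}.
\end{equation}
The middle factor has eigenvalues in $[7/64,1]$ and the outer factors have singular values in $[7/8,9/8]$. Hence the eigenvalues of $\M\Gamma$ lie in $[1/12,2]$.

Arrange the egos in fixed pairs, and likewise the alters, leaving at most one node of each kind unpaired. Each pair $a$ independently draws $\xi_a$ uniformly from the unit sphere of $\mathbb R^r$. Its two members, denoted $(a,+)$ and $(a,-)$, receive the vectors $\xi_a$ and $-\xi_a$. An unpaired node receives the zero vector. Write $x_i$ for the vector of ego $i$ and $z_j$ for that of alter $j$. Let $\M X$ have rows $(1,x_i^T)$, let $\M Y$ have rows $(1,z_j^T/8)$, and set
\[
\M P=q\begin{pmatrix}\M X\M\Gamma\\ \M Y\end{pmatrix}\M\Gamma^{-1}\begin{pmatrix}\M X\M\Gamma\\ \M Y\end{pmatrix}^T
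=q\begin{pmatrix}\M X\M\Gamma\M X^T&\M X\M Y^T\\ \M Y\M X^T&\M Y\M\Gamma^{-1}\M Y^T\end{pmatrix}.
\]
This matrix is positive semidefinite of rank at most $K$. By \eqref{eq:gamma}, the entries of $\M P/q$ are
\begin{align}
&1+f^Tx_i+f^Tx_{i'}+x_i^T\M Bx_{i'}\in[1/2,3/2]&&\text{for two egos},\label{eq:ee}\\
&1+x_i^Tz_j/8\in[7/8,9/8]&&\text{for an ego and an alter},\label{eq:ea}\\
&1+(z_j/8-f)^T(\M B-ff^T)^{-1}(z_{j'}/8-f)\in[3/7,11/7]&&\text{for two alters}.\notag
\end{align}
So all entries of $\M P$ lie in $[0,p]$.

The pairing gives $\sum_ix_i=\sum_jz_j=0$. Therefore $\M X^T\M X=\diag(n,\sum_ix_ix_i^T)$ and $\M Y^T\M Y=\diag(m,\sum_jz_jz_j^T/64)$. Let $\Omega$ be the event that $\sum_ix_ix_i^T\succeq n\M I/(2r)$ and $\sum_jz_jz_j^T\succeq m\M I/(2r)$. Since $\E\xi_a\xi_a^T=\M I/r$, the law of large numbers gives $\Pr(\Omega)\ge0.9$ for $n\ge n_0(K)$. On $\Omega$,
\[
\sigma_K(\M P_{11})\ge\frac{q}{12}\cdot\frac n{2r}=\frac{np}{48r},\qquad
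\sigma_K(\M P)\ge\sigma_K(\M P_{22})\ge\frac q2\cdot\frac m{128r}\ge\frac{Np}{2^{10}r},
\]
and so $\M P\in\mathcal P$. Finally, $\M Y^T\one=(m,0,\dots,0)^T$, so the target is not random:
\begin{equation}\label{eq:tau}
\tau=q\,(\M\Gamma^{-1})_{1,1}=\frac{q}{1-f^T\M B^{-1}f},\qquad 0\le f^T\M B^{-1}f\le\frac18 .
\end{equation}

\paragraph{Step 2: matching moments.}
Put $f_k=\sqrt{w_k}$ and consider the map
\[
\Phi(w,\gamma)=\big(f^T\M B^\ell f\big)_{\ell=-1}^{2r-2}=\Big(\sum_{k=1}^rw_k\gamma_k^\ell\Big)_{\ell=-1}^{2r-2}\in\mathbb R^{2r}.
\]
Fix a point, depending only on $K$, with distinct $\gamma_k\in(1/8,1/4)$, all $w_k>0$, and $\sum_kw_k<1/64$. The Jacobian of $\Phi$ is invertible there. Indeed, if $(c_\ell)$ is a left null vector, then $\sum_\ell c_\ell t^\ell$ and its derivative vanish at each $\gamma_k$. The polynomial $\sum_\ell c_\ell t^{\ell+1}$ then has degree at most $2r-1$ and $r$ double roots, so it is zero.

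By the inverse function theorem, there are $\delta_0(K)>0$ and parameters $(f_\delta,\M B_\delta)$, $0\le\delta\le\delta_0$, admissible in Step 1, such that
\begin{align}
f_\delta^T\M B_\delta^\ell f_\delta&=f_0^T\M B_0^\ell f_0\qquad(0\le\ell\le2K-4),\label{eq:match}\\
f_\delta^T\M B_\delta^{-1}f_\delta&=f_0^T\M B_0^{-1}f_0+\delta,\notag\\
\norm{f_\delta-f_0}+\norm{\M B_\delta-\M B_0}&\le C_K\delta.\label{eq:lip}
\end{align}
Let $\tau_\delta$ be the corresponding target, and let $Q_\delta$ be the law of the data after averaging over the $\xi_a$. By \eqref{eq:tau}, $\tau_\delta-\tau_0\ge q\delta$.

\paragraph{Step 3: reduction to a labeled random graph.}
Take two distinct pairs $a,b$, not both pairs of alters. Given $\xi$, the link between $(a,s)$ and $(b,t)$ has probability $qW_{ab}(s\xi_a,t\xi_b)$, where $W_{ab}$ is the kernel \eqref{eq:ee} or \eqref{eq:ea}. The purpose of the pairing is the identity
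\begin{equation}\label{eq:four}
\sum_{s,t\in\{\pm\}}W_{ab}(s\xi_a,t\xi_b)=4 .
\end{equation}

Define a modified law $\tilde Q_\delta$ as follows. Given $\xi$, and independently for each such $\{a,b\}$, place at most one of the four links. Choose the link $(s,t)$ with probability $qW_{ab}(s\xi_a,t\xi_b)$, and no link with probability $1-4q$. Place no link inside a pair of egos, and none between an unpaired ego and another ego. Leave the ego--alter links of unpaired nodes unchanged. These last links are Bernoulli$(q)$ and independent of everything else for every $\delta$, so they play no further role.

Four independent Bernoulli variables with means $\pi_1,\dots,\pi_4$ are within total variation $(\sum_k\pi_k)^2$ of the law that selects only $k$ with probability $\pi_k$ and nothing otherwise. This is because the second law exceeds the first only on singletons, and on $\{k\}$ by at most $\pi_k\sum_{k'}\pi_{k'}$. Here $\sum_k\pi_k=2p$, and there are at most $nN/4$ choices of $\{a,b\}$. We also removed at most $2n$ possible links, each of probability at most $p$. Hence
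\begin{equation}\label{eq:couple}
\TV(Q_\delta,\tilde Q_\delta)\le\beta+2\alpha<0.07 .
\end{equation}

Under $\tilde Q_\delta$, the data consist of a graph $\mathcal G$ whose vertices are the pairs, together with a label $(s,t)$ on each edge. We call the vertices of $\mathcal G$ egos or alters according to their members. By \eqref{eq:four}, each ego--ego and ego--alter edge is present independently with probability $2p$. In particular, $\mathcal G$ is independent of $\xi$ and its law does not depend on $\delta$. Given $\mathcal G$, the labels on different components are independent. On a component $\mathcal T$ they have the law
\begin{equation}\label{eq:label}
\tilde Q_\delta^{\mathcal T}\big((s_{ab},t_{ab})_{ab\in\mathcal T}\big)=\E_\xi\prod_{ab\in\mathcal T}\tfrac14W_{ab}(s_{ab}\xi_a,t_{ab}\xi_b).
\end{equation}
Call a component \emph{silent} if it is a tree with fewer than $L$ ego--ego edges. It may have any number of ego--alter edges.

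\paragraph{Step 4: silent components carry no information.}
We claim that $\tilde Q_\delta^{\mathcal T}=\tilde Q_0^{\mathcal T}$ if $\mathcal T$ is silent.

Expand the product in \eqref{eq:label}. Up to a coefficient that does not involve $(f,\M B)$, each term is a product with at most one factor from each edge. An ego--ego edge $ab$ may supply $f^T\xi_a$, $f^T\xi_b$ or $\xi_a^T\M B\xi_b$. An ego--alter edge may supply $\xi_a^T\xi_b$.

For $\xi$ uniform on the sphere, the moment $\E\,\xi(i_1)\cdots\xi(i_k)$ of its coordinates is zero when $k$ is odd. When $k$ is even, it equals
\[
\frac1{r(r+2)\cdots(r+k-2)}\sum_{\text{perfect matchings of }\{1,\dots,k\}}\ \prod_{\{l,l'\}\text{ matched}}1\{i_l=i_{l'}\}.
\]
This is Wick's formula for a standard Gaussian vector, divided by the $k$th moment of its length. Apply it at every vertex. A choice of a matching at each vertex joins the factors into disjoint open and closed chains, with a coefficient that does not involve $(f,\M B)$.

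A closed chain would trace a closed walk in $\mathcal T$ that uses no edge twice, and a tree has no such walk. An open chain begins and ends with a factor containing $f$. Summing over coordinates turns it into $f^T\M B^\ell f$, where $\ell$ is the number of its factors that contain $\M B$. These $\ell+2$ factors come from distinct ego--ego edges, so $\ell+2\le L-1$, that is, $\ell\le2K-4$.

Thus \eqref{eq:label} depends on $(f,\M B)$ only through the quantities in \eqref{eq:match}. This proves the claim.

\paragraph{Step 5: few ego--ego edges lie in other components.}
Let $J$ be the number of ego--ego edges of $\mathcal G$ that lie in components which are not silent. We claim that
\begin{equation}\label{eq:count}
\E J\le2\cdot8^Ln\alpha^L+1 .
\end{equation}
A given shape with $i$ egos, $j$ alters and $k$ edges has at most $(n/2)^i(N/2)^j(2p)^k$ embeddings in $\mathcal G$ in expectation. Let $e$ be an edge counted by $J$. There are two cases.

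Suppose the component of $e$ is a tree, and delete its alter leaves. Alters are never adjacent, so each remaining alter has degree at least two. The remaining tree has at least $L$ ego--ego edges, and therefore $k\ge2j+L$. Since $i+j=k+1$, the expected number of embeddings of its shape is at most
\[
n\,\alpha^{k-j}(Np)^j=n\,\alpha^{k-2j}\beta^j\le n\,\alpha^L\beta^{(k-L)/2}.
\]
Encode the shape as a plane tree rooted at an end of $e$, with $e$ as the first edge and a type for each non-root vertex. There are at most $4^k2^k$ such encodings. This case contributes at most $\sum_{k\ge L}8^kn\alpha^L\beta^{(k-L)/2}\le2\cdot8^Ln\alpha^L$ to $\E J$.

Suppose instead that the component of $e$ has a cycle. Take a spanning tree containing $e$, add one further edge of the component, and delete the alter leaves of the resulting graph. Now $i+j=k$ and $k\ge2j$. The expected number of embeddings is at most $\alpha^{k-2j}\beta^j\le\beta^{k/2}$. There are at most $8^kk^2$ encodings, where $k^2$ accounts for the added edge. This case contributes at most $\sum_{k\ge1}k^24^{-k}<1$, which proves \eqref{eq:count}.

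\paragraph{Step 6: conclusion.}
Given $\xi$ and $\mathcal G$, the labels are independent. The law of an ego--alter label does not depend on $\delta$. Each value of an ego--ego label has probability at least $1/8$, and by \eqref{eq:lip} this probability changes by at most $C_K\delta$. By joint convexity of $\KL$, every component $\mathcal T$ therefore satisfies
\[
\KL(\tilde Q_\delta^{\mathcal T}\Vert\tilde Q_0^{\mathcal T})\le C_K\delta^2\,\#\{\text{ego--ego edges of }\mathcal T\}.
\]
The chain rule and Steps 4 and 5 now give
\[
\KL(\tilde Q_\delta\Vert\tilde Q_0)=\E_{\mathcal G}\sum_{\mathcal T}\KL(\tilde Q_\delta^{\mathcal T}\Vert\tilde Q_0^{\mathcal T})\le C_K\delta^2\,\E J\le C_K\delta^2(1+n\alpha^L).
\]
Take $\delta^2=c_K/(1+n\alpha^L)$, with $c_K>0$ so small that $\delta\le\delta_0$ and $\TV(\tilde Q_\delta,\tilde Q_0)\le0.1$. Conditioning the two priors on $\Omega$ places them on $\mathcal P$ and moves each law of the data by at most $0.1$ in total variation. By \eqref{eq:couple}, the conditioned laws are at distance at most $0.1+2(0.07)+2(0.1)<1/2$. Lemma~\ref{lem:lecam} gives
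\[
R^*\ge\frac{(q\delta)^2}{8p^2}=\frac{c_K}{32\,(1+n(np)^{2K-1})},
\]
which proves the theorem. \qed

\subsection{Proofs of Lemma~\ref{lem:stable} and Theorem~\ref{thm:upper}(a)}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $t=v_1/u_1$ and $t'=v_1'/u_1'$, so that $|t|,|t'|\le\psi^2$. Define
\[
\phi(x)=x\prod_{k=2}^K\Big(1-\frac x{\lambda_k}\Big)\Big(1-\frac x{\lambda_k'}\Big)=\sum_{\ell=1}^{2K-1}\phi_\ell x^\ell .
\]
Then $\phi_1=1$ and $\sum_\ell|\phi_\ell|\le(1+\psi)^{2K-2}$. We have
\[
\sum_{k=1}^K\phi(\lambda_k)(v_k-tu_k)(v_k-t'u_k)=0,
\]
because $v_1-tu_1=0$ and $\phi(\lambda_k)=0$ for $k\ge2$. The same identity holds for $\theta'$, with the same $\phi$, $t$ and $t'$, because $v_1'-t'u_1'=0$ and $\phi(\lambda'_k)=0$ for $k\ge2$. Expanding, both $\theta$ and $\theta'$ satisfy
\[
\sum_{\ell=1}^{2K-1}\phi_\ell\big\{\mu_{\ell,2}-(t+t')\mu_{\ell,1}+tt'\mu_{\ell,0}\big\}=0 .
\]
Subtract the two equations. The coefficient of $\mu_{1,2}$ is one, all other indices belong to $\mathcal I$, and the absolute values of the coefficients sum to at most $(1+\psi)^{2K-2}(1+\psi^2)^2$.
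\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
We first check that the true parameter \eqref{eq:uv} can be taken in $\Theta$. The bound on the entries and Assumption~\ref{ass:cond} give $1/\psi\le|\lambda_k|\le1$, $\norm u\le1$, $\norm y\le1$ and $\norm v\le\psi$. Since $0\le P_{ij}\le p$,
\[
\norm u^2\ge u^T\M\Lambda u=\frac{\one^T\M P_{11}\one}{n^2p}\ge\frac{\norm{\M P_{11}}_F^2}{n^2p^2}\ge\frac K{\psi^2}.
\]
After reordering the eigenvectors and changing a sign if needed, $u_1\ge1/\psi$.

Next fix $(\ell,h)\in\mathcal I$. Since $m\ge n$, a fraction at most $C_K/n$ of the sequences in $\mathcal W_{\ell,h}$ repeat a node. By \eqref{eq:walk}, the bias of $\hat\mu_{\ell,h}$ is at most $C_K/n$.

The indicators of two paths are independent if the paths share no edge. If they share exactly $k\ge1$ edges, their covariance is at most $p^{2\ell-k}$. The shared edges form a forest, so the paths then share at least $k+1$ nodes. This happens for a fraction at most $C_Kn^{-k-1}$ of all pairs of sequences. Consequently,
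\[
\E(\hat\mu_{\ell,h}-\mu_{\ell,h})^2\lesssim\frac1{n^2}+\sum_{k=1}^{2K-1}\frac1{n(np)^k}\lesssim\frac1{n^2p}+\frac1{n(np)^{2K-1}}.
\]

The functions $\mu_{\ell,h}$ are Lipschitz on $\Theta$. Comparing $\hat\theta$ with the net point nearest to $\theta$ gives
\[
\max_{\mathcal I}|\mu_{\ell,h}(\hat\theta)-\mu_{\ell,h}(\theta)|\le2\max_{\mathcal I}|\hat\mu_{\ell,h}-\mu_{\ell,h}(\theta)|+C/n .
\]
Apply Lemma~\ref{lem:stable}, square, and take expectations. Truncation cannot increase the error, because $\tau\in[0,p]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(b)}

\paragraph{Step 1: the ego--alter block is well conditioned.}
We have $n/N=\alpha^2/\beta\le\eta^2/C_0\le1/(8\psi^2)$. Hence $\norm{\M P-\diag(0,\M P_{22})}\le p\sqrt{2nN}\le Np/(2\psi)$. By Weyl's inequality and Lemma~\ref{lem:owen},
\[
\frac{Np}{2\psi}\le\sigma_K(\M P_{22})\le\norm{\M P_{21}}\,\norm{\M P_{11}^+}\,\sigma_K(\M P_{12})\le\psi\sqrt{m/n}\;\sigma_K(\M P_{12}).
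\]
Let $\M G=\M P_{12}\M P_{21}/(mp^2)$. This matrix is positive semidefinite, has entries in $[0,1]$, and has the same column space as $\M U$. It satisfies $\norm{\M G}\le n$ and $\sigma_K(\M G)\ge n/(4\psi^4)$.

\paragraph{Step 2: concentration of $\M H$.}
For $i\ne i'$,
\[
\E H_{ii'}=\frac1{mp^2}\sum_{j>n}P_{ij}P_{i'j}\prod_{l\le n,\ l\ne i,i'}(1-P_{lj})\in[(1-\alpha)G_{ii'},\,G_{ii'}].
\]
Thus $\norm{\E\M H-\M G}_\square\le\alpha n^2+n\le2\eta n^2$.

For fixed $s,t\in\{\pm1\}^n$, write $s^T\M Ht=2(mp^2)^{-1}\sum_j\zeta_j$, where $\zeta_j$ is the contribution of alter $j$. The $\zeta_j$ are independent, $|\zeta_j|\le2$, and $\Pr(\zeta_j\ne0)\le n^2p^2/4$. Their variances therefore sum to at most $V=mn^2p^2$, and $V\ge nC_0/2$. Bernstein's inequality gives
\[
\Pr\big(s^T(\M H-\E\M H)t>\eta n^2\big)=\Pr\Big(\sum_j(\zeta_j-\E\zeta_j)>\frac{\eta V}2\Big)\le e^{-\eta^2V/16}\le e^{-5n/2}.
\]
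Take a union bound over the $4^n$ choices of $(s,t)$. The event $\mathcal E=\{\norm{\M H-\M G}_\square\le3\eta n^2\}$ then has probability at least $1-e^{-n}$.

\paragraph{Step 3: $\M Z$ is correlated with $\M U$.}
Let $\M\Delta=\hat{\M G}-\M G$, whose entries lie in $[-1,1]$. Since $\M G$ is feasible in Step 2 of Algorithm~\ref{algo:sa}, Lemma~\ref{lem:groth} gives $\norm{\M H-\hat{\M G}}_\square\le2\norm{\M H-\M G}_\square+n$. On $\mathcal E$, it follows that $\norm{\M\Delta}_\square\le10\eta n^2$, and
\[
\norm{\M\Delta}^4\le\operatorname{tr}(\M\Delta^4)=\sum_{k,l}\Delta_{kl}\sum_{i,j}\Delta_{li}\Delta_{ij}\Delta_{jk}\le n^2\norm{\M\Delta}_\square\le10\eta n^4 .
\]
By the choice of $\eta$, this says $\norm{\M\Delta}\le n/(16\psi^4)$. For any unit vector $z$ in the column space of $\M Z$, Weyl's inequality now yields
\[
n\norm{\M U^Tz}^2\ge z^T\M Gz\ge z^T\hat{\M G}z-\norm{\M\Delta}\ge\sigma_K(\M G)-2\norm{\M\Delta}\ge\frac n{8\psi^4}.
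\]
So $\M F=\M U^T\M Z$ has $\sigma_K(\M F)^2\ge1/(8\psi^4)$. Put $\M S=\M Z^T\M P_{11}\M Z/(np)=\M F^T\M\Lambda\M F$ and $g=\M Z^Ty=\M F^T\M\Lambda v$. On $\mathcal E$,
\begin{equation}\label{eq:core}
g^T\M S^{-1}g=v^T\M\Lambda v=\tau/p,\qquad\sigma_K(\M S)\ge1/(8\psi^5),\qquad\norm g\le1 .
\end{equation}

\paragraph{Step 4: the estimation error.}
Condition on the coins and on the columns of $\M A_{12}$ with $\epsilon_j=1$. This fixes $\M Z$ and $\mathcal E$, and leaves the law of $\M A_{11}$ and of the other columns unchanged.

For unit vectors $z,z'$, the variable $z^T\M A_{11}z'$ has variance at most $2p$. Its mean differs from $z^T\M P_{11}z'$ by at most $p$, because of the zero diagonal. Hence $\E\norm{\hat{\M S}-\M S}_F^2\le3K^2/(n^2p)$.

The conditional mean of $\hat g$ is $\M Z^T\bar y$, where $\bar y=2\M P_{12}(\one-\epsilon)/(mp\sqrt n)$. Each coordinate of $\hat g$ has conditional variance at most $4/(nmp)$. Averaging over the coins gives $\E\norm{\bar y-y}^2=\norm{\M P_{12}}_F^2/(m^2p^2n)\le1/m$. Since $m\ge n$ and $np\le1$,
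\[
\E\norm{\hat g-g}^2\le\frac{4K}{nmp}+\frac1m\le\frac{4K+1}{n^2p}.
\]

Let $D=\norm{\hat{\M S}-\M S}+\norm{\hat g-g}$, and suppose $\mathcal E$ holds. If $D\le1/(16\psi^5)$, then $\hat{\M S}$ is invertible with $\norm{\hat{\M S}^{-1}}\le16\psi^5$, and \eqref{eq:core} gives $|\hat\tau_{\rm SA}-\tau|/p\lesssim D$. Otherwise, truncation gives $|\hat\tau_{\rm SA}-\tau|/p\le1\le16\psi^5D$. Therefore
\[
\E(\hat\tau_{\rm SA}-\tau)^2/p^2\lesssim\E D^2+e^{-n}\lesssim\frac1{n^2p},
\]
where we used $e^{-n}\le1/n\le1/(n^2p)$. \qed

\subsection{Proofs of Corollary~\ref{coro:size} and Proposition~\ref{prop:le}}

\begin{proof}[Proof of Corollary~\ref{coro:size}]
We have
\[
n(np)^{2K-1}=\Big(\frac n{(N/d)^{1-1/(2K)}}\Big)^{2K},\qquad nNp^2=\frac n{N/d^2},\qquad n^2p=\Big(\frac n{\sqrt{N/d}}\Big)^2,
\]
and $n^*\ge\sqrt{N/d}$. If $n/n^*\to\infty$, then $n^2p\to\infty$ and $\max\{n(np)^{2K-1},nNp^2\}\to\infty$, so Theorem~\ref{thm:upper} gives $R^*\to0$. If $n/n^*\to0$, then $n(np)^{2K-1}\to0$ and $\min\{nNp^2,n^2p\}\to0$, so Theorem~\ref{thm:lower} gives $R^*\ge c$ eventually.
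\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:le}]
Here $\tau=p$. Write $\tilde{\M P}_{11}=\norm{\M A_{11}}\,zz'^T$, where the unit vectors $z,z'$ are functions of $\M A_{11}$. Given $\M A_{11}$, the variable $z^T\M A_{12}\one$ has mean at most $mp\sqrt n$ in absolute value and variance at most $mp$. The same holds for $z'$. Since $(nmp)^{-1/2}\le\sqrt p/\alpha=o(1/\alpha)$,
\begin{equation}\label{eq:le}
\frac{\hat\tau_{\rm LE}}p\le\frac{\alpha}{\norm{\M A_{11}}}\big(1+o_P(1/\alpha)\big).
\end{equation}

Let $\nu=(n-1)p$, and let $e_{ij}=A_{ij}-p$ for distinct egos $i,j$. Then
\[
\norm{\M A_{11}\one}^2=n\nu^2+2\nu\sum_{i\ne j}e_{ij}+\sum_{i\ne j}e_{ij}^2+\sum_{i,j,k\text{ distinct}}e_{ij}e_{ik}.
\]
The first term is $n\alpha^2-O(n^2p^2)$. The second is $O_P(n^2p^{3/2})$. The third has mean $n(n-1)p(1-p)$ and variance $O(n^2p)$. The fourth has mean zero and variance $O(n^3p^2)$, since products over different pairs of edges are uncorrelated. As $p\to0$ and $np\to\infty$, we obtain
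\[
\norm{\M A_{11}}^2\ge\norm{\M A_{11}\one}^2/n=\alpha^2+(1+o_P(1))\alpha .
\]
Substituting this into \eqref{eq:le} gives $\hat\tau_{\rm LE}/p\le1-(1/2-o_P(1))/\alpha$, which proves the claim.
\end{proof}

\end{document}
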